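# Efficient harmony with roommates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents are to be assigned to rooms of given capacities, and a common budget is to be spent on one bundle of divisible goods for each room. Roommates consume their bundle jointly. Agents care only about their bundle, and their preferences are continuous, monotone and strictly convex. We prove that if goods are bought at fixed prices and no room holds more than two agents, then some envy-free allocation is Pareto efficient, even against allocations that regroup the agents. The proof combines Kakutani's theorem with an alternating-path argument. Both restrictions are needed. Envy-freeness can be incompatible with even weak efficiency for rooms of any common capacity $c\ge3$, and for any $c\ge2$ when a fixed endowment replaces the budget.

## 1. Introduction

A basic question about envy-freeness [8] is whether it can be achieved without waste. For individual consumers with convex preferences it can: a competitive equilibrium from equal incomes is envy-free and Pareto efficient [17]. In this paper we ask the same question when consumers must be placed in groups that share what they receive.

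Azrieli and Shmaya [3] showed that sharing is no obstacle to envy-freeness. For any room capacities, rent or cake can be divided so that the rooms fill exactly when everyone takes a favorite room. They leave efficiency aside, since it has no evident meaning for the price-dependent preferences they allow. With standard preferences and a fixed set of rooms there is nothing to prove, because envy-freeness implies efficiency [1].

Efficiency becomes a real constraint once we also choose what each room contains. We study the following problem. A budget is spent on goods, each room gets a bundle, and all its occupants enjoy that bundle. Rooms differ only in capacity, and agents care only about the bundle they get. Efficiency then concerns both what each room buys and who shares with whom.

Equal incomes do not solve this problem. Suppose that there are three double rooms and two goods, that three agents like only the first good, and that three like only the second. If all rooms are mixed, envy-freeness makes their bundles equal, and regrouping saves a third of the budget. If only one room is mixed, then in an efficient envy-free allocation it costs as much as the other two together. The difficulty is the familiar one of odd sets in the roommates problem [10]. Regrouping also makes the feasible set non-convex. The general existence theorems of [16, 17] therefore do not apply, and in non-convex economies the two goals can conflict [18].

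The closest earlier work is that of Bade and Segal-Halevi [4]. They show that when families are fixed in advance, an efficient allocation in which no individual is envious may fail to exist. When the groups can be chosen, envy-free divisions of a cake [3, 15] and almost envy-free allocations of indivisible goods [11, 12] are known to exist, but these existence theorems do not provide efficiency. Cole and Tao [6] obtain both properties ex ante, using lotteries. Our allocations are deterministic.

We determine the common capacities for which the two properties are always compatible:

| Capacity of the rooms | Budget and fixed prices | Fixed endowment |
|---|---|---|
| $1$ | yes | yes [17] |
| $2$ | yes (Theorem 1) | no (Theorem 3) |
| $3$ or more | no (Theorem 2) | no (Theorem 3) |

The main result is Theorem 1. It covers any mixture of single and double rooms. It also guarantees that every agent does at least as well as she would by spending an equal share of the budget alone.

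The proof works as follows. Given a utility target for each agent, the cost of a pair is the least amount of money that meets both its targets. We withhold one double room and use a fixed point to find targets at which every agent is left out of some cheapest matching. We then restore the room. If a cheapest matching involved envy, an exchange along alternating paths would produce a cheaper one. Making every vertex dispensable is an idea from the theory of factor-critical graphs and their weighted duals [7, 13], and it has a counterpart in cake cutting [14]. To our knowledge it has not been used to reconcile fairness with efficiency.

Section 2 contains the main theorem and its proof. Section 3 treats larger rooms and fixed endowments, and Section 4 collects some comments.

## 2. Theorem and proof

Let $N=\{1,\dots,n\}$ be the set of agents and $R$ the set of rooms. Room $r$ has a positive integer capacity $c[r]$, and $\sum_r c[r]=n$. There are $\ell$ goods with prices $q\in\mathbb R^\ell_{++}$, and a budget $B>0$.

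An *allocation* consists of an assignment $f:N\to R$ with $|f^{-1}(r)|=c[r]$ for all $r$, and a bundle $x[r]\in\mathbb R^\ell_+$ for each room, such that $\sum_r q\cdot x[r]\le B$. Agent $i$ receives utility $v_i(x[f(i)])$. We assume that for every $i$:

**(A1)** $v_i:\mathbb R^\ell_+\to\mathbb R$ is continuous.

**(A2)** If $x$ exceeds $y$ in every coordinate, then $v_i(x)>v_i(y)$.

**(A3)** If $x\neq y$ and $v_i(x)\ge v_i(y)$, then $v_i(\lambda x+(1-\lambda)y)>v_i(y)$ for $0<\lambda<1$.

An allocation is *envy-free* if $v_i(x[f(i)])\ge v_i(x[r])$ for all $i$ and $r$. It is *efficient* if no allocation makes every agent at least as well off and some agent better off. It is *weakly efficient* if no allocation makes every agent better off. In both definitions the competing allocation may use any assignment.

**Theorem 1.** *Assume (A1)–(A3), and that $c[r]\le2$ for every $r$. Then there is an envy-free and efficient allocation in which every agent weakly prefers her bundle to every bundle of cost at most $B/n$.*

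*Proof.* Let there be $d$ double rooms and $s$ single rooms. For each $b\ge0$, agent $i$ has a unique best bundle among those that cost at most $b$. We call it her *favorite at cost $b$*. It costs exactly $b$, and its utility is continuous and strictly increasing in $b$. If $d=0$, give every agent her favorite at cost $B/n$. From now on $d\ge1$.

After an increasing transformation of $v_i$, we may assume that the favorite at cost $b$ has utility $b$. Thus

$$v_i(x)\le q\cdot x,\quad\text{with equality only if $x$ is a favorite of }i. \tag{1}$$

Each $v_i$ is nondecreasing by (A1) and (A2), and $v_i(x)>0$ for $x\ne0$ by (A3).

Given *targets* $u\in\mathbb R^N_+$ and distinct agents $a,b$, let

$$C_{ab}(u)=\min\{q\cdot x:\ v_a(x)\ge u_a,\ v_b(x)\ge u_b\}.$$

By (1), and since the sum of the two favorites meets both targets,

$$\max\{u_a,u_b\}\le C_{ab}(u)\le u_a+u_b. \tag{2}$$

The minimizer $x_{ab}(u)$ is unique, because the midpoint of two minimizers would exceed both targets and could be scaled down. The function $C_{ab}$ is lower semicontinuous by compactness. It is upper semicontinuous because adding a little of every good to $x_{ab}(u)$ meets all nearby targets. Hence $C_{ab}$ and $x_{ab}$ are continuous. We omit $u$ when it is clear.

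Agent $j$ *admires* a bundle $x$ if $v_j(x)>u_j$. A *matching* is a set of disjoint pairs of agents, and its cost is the sum of $C_{ab}$ over its pairs. For $k\in\{d-1,d\}$, let $F_k(u)$ be the least cost of a matching with $k$ pairs, and call the minimizers *optimal $k$-matchings*. A matching is *quiet* if it is an optimal $(d-1)$-matching and no unmatched agent admires the bundle $x_{ab}$ of any of its pairs. A quiet matching leaves $s+2$ agents unmatched.

**Claim 1.** *If $a$ admires $x_{ab}$, then $x_{ab}$ is the favorite of $b$ at cost $u_b$, and $u_a<u_b$.*

*Proof.* Suppose that $q\cdot x_{ab}>u_b$, and move $x_{ab}$ slightly toward the favorite of $b$ at cost $u_b$. The target of $b$ is still met by (A3), that of $a$ is still met by (A1), and the cost falls. This is impossible, so $q\cdot x_{ab}=u_b$. By (1), $x_{ab}$ is the favorite of $b$, and $u_a<v_a(x_{ab})\le u_b$. ∎

**Claim 2.** *For every $u$ there is a quiet matching.*

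*Proof.* Among the optimal $(d-1)$-matchings, take one that maximizes the sum of the targets of the unmatched agents. Suppose that an unmatched agent $j$ admires the bundle of one of its pairs $ab$. Then $C_{ja}\le C_{ab}$ and $C_{jb}\le C_{ab}$, and optimality forces equality in both. Hence $x_{ja}=x_{ab}$, and Claim 1 gives $u_j<u_a$. Replacing $ab$ by $jb$ preserves optimality and increases the sum, a contradiction. ∎

**Claim 3.** *There are targets $u$, with smallest coordinate $\mu$, such that:*

1. *$\max\{F_d(u)+s\mu,\ \max_i u_i\}=B$;*
2. *some quiet matching $M^*$ leaves unmatched only agents with target $\mu$;*
3. *every agent is unmatched in some quiet matching;*
4. *if $u_a<u_b$, then some quiet matching matches $b$ and leaves $a$ unmatched.*

*Proof.* Let $\Delta$ be the simplex of probability vectors on $N$, and let $G(u)$ be the left side of item 1. Fix $w\in\Delta$. If $0\le t<t'$ and $C_{ab}(t'w)>0$, then $C_{ab}(tw)<C_{ab}(t'w)$, because $x_{ab}(t'w)$ can be scaled down slightly. So $G(tw)$ increases continuously and strictly from $0$ to infinity. Let $u(w)$ be the unique multiple of $w$ with $G(u(w))=B$. The map $w\mapsto u(w)$ is bounded and has a closed graph, so it is continuous.

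Associate with each matching that is quiet at $u(w)$ the uniform distribution on its $s+2$ unmatched agents. Let $Y(w)\subseteq\Delta$ be the convex hull of these distributions. Fix $0<\varepsilon<1/n$ and let

$$Z(w)=\Big\{(1-\varepsilon)\rho+\varepsilon\,\frac{\mathbf 1-w}{n-1}:\ \rho\in\Delta,\ \operatorname{supp}(\rho)\subseteq\arg\min_i w_i\Big\}\subseteq\Delta.$$

Both correspondences have convex values and closed graphs, and the values are nonempty (for $Y$, by Claim 2). Apply Kakutani's theorem on $\Delta^3$ to

$$(w,y,z)\mapsto\Big(\arg\max_{w'\in\Delta}w'\cdot(z-y)\Big)\times Y(w)\times Z(w).$$

Let $(w,y,z)$ be a fixed point and put $u=u(w)$. Item 1 holds by construction. On the support of $w$, the vector $z-y$ equals its largest coordinate, which is nonnegative.

The set $P=\{i:u_i>\mu\}$ lies in the support of $w$, so

$$\sum_{i\in P}y_i\le\sum_{i\in P}z_i\le\varepsilon<\frac1{s+2}.$$

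Hence one of the quiet matchings that make up $y$ leaves no agent of $P$ unmatched. This is item 2.

If $\mu=0$, then $M^*$ matches an agent with a positive target. Her bundle is nonzero, so the unmatched agents admire it, contrary to quietness. Thus $w$ has full support, and $z-y$ is constant. Its coordinates sum to zero, so $y=z$.

Item 3 follows because every $z_i$ is positive. Item 4 follows because $u_a<u_b$ implies $z_a>z_b$. ∎

Fix these targets for the rest of the proof.

**Claim 4.** *For all distinct $a,b$ we have $v_a(x_{ab})=u_a$.*

*Proof.* Otherwise $a$ admires $x_{ab}$. By Claim 1, $x_{ab}$ is the favorite of $b$ at cost $u_b$, and $u_a<u_b$. Take a quiet matching in which $a$ is unmatched and $b$ has a partner $e$. Replacing $e$ by $a$ cannot lower its cost, so $C_{be}\le C_{ab}=u_b$. By (1), $x_{be}$ is then also the favorite of $b$ at cost $u_b$. Thus $x_{be}=x_{ab}$, which $a$ admires, contrary to quietness. ∎

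**Claim 5.** *If $ab$ belongs to an optimal $d$-matching $M$, then no agent admires $x_{ab}$.*

*Proof.* Suppose that $j$ does. By Claim 4, $j\notin\{a,b\}$. We have $C_{ja}\le C_{ab}$, and equality would give $x_{ja}=x_{ab}$, contrary to Claim 4. Thus $C_{ja}<C_{ab}$, and likewise $C_{jb}<C_{ab}$.

Let $M'$ be a quiet matching in which $j$ is unmatched. Consider the multigraph formed by the $2d-1$ pairs of $M$ and $M'$. Its components are paths and even cycles, a repeated pair being a cycle of length two. Delete one copy of $ab$. Now $a$, $b$ and $j$ all have degree at most one. The component of $j$ is a path, so it cannot contain both $a$ and $b$. Say it does not contain $b$, and add the edge $jb$.

The result again consists of paths and even cycles. It has $2d-1$ edges, and its cost is less than $F_d+F_{d-1}$. Color the edges of each component alternately with two colors. Only paths of odd length use one color more than the other, and we can choose which. So we can split the edges into a matching with $d$ pairs and a matching with $d-1$ pairs. Together these cost at least $F_d+F_{d-1}$, a contradiction. ∎

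We can now construct the allocation. Take any optimal $d$-matching. Its union with $M^*$ has a component that is a path with one more edge from the $d$-matching than from $M^*$. Interchange the two matchings along this path. Their sizes are interchanged and their total cost is unchanged, so both new matchings are optimal. We obtain an optimal $d$-matching $M$ that matches everyone matched by $M^*$. Its $s$ unmatched agents therefore have target $\mu$.

Give each pair $ab\in M$ a double room with the bundle $x_{ab}$. Give each remaining agent a single room with her favorite at cost $\mu$. By Claim 4, every agent $i$ gets exactly $u_i$. The total cost is $F_d+s\mu$. By (1) this is at least $\max_i u_i$, so by item 1 of Claim 3 it equals $B$.

*Envy-freeness.* No agent envies a double room, by Claim 5. No agent $j$ envies a single room, since by (1) its bundle gives her at most $\mu\le u_j$.

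*Efficiency.* Consider an allocation that gives every $i$ at least $u_i$. Its double rooms cost at least $F_d$ in total, and each single room costs at least $\mu$. Since $B=F_d+s\mu$, all these bounds are attained. Each pair $ab$ therefore receives $x_{ab}$, and by Claim 4 neither member exceeds her target. Each single agent $i$ gets at most $\mu\le u_i$. So nobody is better off.

*The equal share.* Matching two agents left unmatched by $M^*$ shows, by (2), that $F_d\le F_{d-1}+2\mu$. Deleting a pair $ab$ from $M$ shows that $F_{d-1}\le F_d-C_{ab}$. So every double room costs at most $2\mu$, and $B\le n\mu$. Hence $u_i\ge B/n$ for every $i$, and (1) completes the proof. ∎

The following observation lets us pass between concave and strictly concave utilities. It also applies to the exchange economies of Section 3.2.

**Lemma 1.** *Suppose that the $v_i$ are concave and satisfy (A1) and (A2). Then for $\varepsilon>0$ the utilities $v_i(x)+\varepsilon\sum_g\sqrt{x_g}$ satisfy (A1)–(A3). If these admit an envy-free and weakly efficient allocation for every $\varepsilon>0$, then so do the $v_i$.*

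*Proof.* The perturbed utilities are strictly concave, which gives the first assertion. As $\varepsilon\to0$, pass to a subsequence on which the assignment is constant and the bundles converge. The limit is envy-free. An allocation that made everyone better off than in the limit would also do so for small $\varepsilon$. ∎

## 3. Variations of the problem

### 3.1. Larger rooms

**Theorem 2.** *For every $c\ge3$ there is a market with fixed prices, satisfying (A1)–(A3) and with all capacities equal to $c$, in which no envy-free allocation is weakly efficient.*

We build a market with just two economical ways to group certain agents. Under either one, envy-freeness raises the utilities of $c$ particular agents, and this makes the other grouping cheaper. We describe the construction for all $c\ge2$, because Section 3.2 uses it too.

**The graph.** Let $\Gamma$ be a simple $c$-regular bipartite graph with sides $V,V'$, each of size $t+1$. It has $m=c(t+1)$ edges. We identify each vertex with the set of its $c$ edges.

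Choose two *special* vertices $D\in V$ and $D'\in V'$, and call the other vertices *ordinary*. For every edge $j\in D'$ choose a vertex $S(j)\in V$, and for every edge $j\in D$ choose a vertex $S(j)\in V'$. We call the $2c+2$ chosen vertices *marked*, and require them to be at distance at least four from one another.

Put $S^+=S\cup\{j\}$ if $S=S(j)$, and $S^+=S$ for every other vertex. A *team* for an ordinary vertex $S$ is a $c$-element subset of $S^+$. We use three properties.

**(G1)** No set is a team for two vertices, and $D,D'$ are not teams. Disjoint teams belong to different vertices.

This holds because $|S^+\cap T^+|\le1$ for $S\ne T$, by the distance condition, and because $|S^+|<2c$.

**(G2)** If the $t$ ordinary vertices of one side have pairwise disjoint teams, then each of these teams is the vertex itself.

Indeed, take the side $V$. Each $j\in D'$ has an unmarked endpoint in $V$, whose only team contains $j$. So $j$ is not in the team of $S(j)$.

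**(G3)** Any $t$ pairwise disjoint teams belong to vertices of a single side.

Appendix A shows that for $c\ge3$ the graph can be chosen to satisfy (G3). Section 3.2 does not need this property.

**The market.** Take $c^2$ disjoint copies of $\Gamma$. Their edges are agents, called *insiders*. There will also be many *outsiders*. The goods are:

- a common good, indexed by $0$, with price $c-\gamma$;
- a personal good for each insider $i$, with price $1$;
- a team good for each ordinary vertex $S$, with price $c-\frac12$;
- a special good for each special vertex $S$, with price $c$.

Insider $i$ has utility

$$v_i(x)=x_0+\min\{x_i,K\}+\sum_{S\text{ ordinary}}w_i(S)\min\{x_S,1\}+\sum_{S\text{ special}}w_i(S)\,x_S.$$

For ordinary $S$, the weight $w_i(S)$ is $1$ if $i\in S$, is $1+h$ if $S=S(i)$, and is $0$ otherwise. For special $S$, it is $1+\eta$ if $i\in S$ and $1-c\eta$ otherwise. Every outsider has utility

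$$v_{\rm out}(x)=x_0+(1-c\eta)\sum_{S\text{ special}}x_S.$$

These utilities are concave and satisfy (A1) and (A2).

Put $h=1/(4t)$. Choose $\eta>0$ so small that $c\eta\le1/100$ and

$$\frac{L+h}{1+\eta}-\frac{L}{1-c\eta}\ge\frac h2\qquad\text{for all }L\in[1,3]. \tag{3}$$

Then choose $\gamma>0$ with $3\gamma m<c\eta h/2$, and finally $K>11c^2/\gamma$.

In Section 3.2 the team goods will be subject to the supply constraint

$$\sum_r\max\{x_S[r],x_{S'}[r]\}\le1 \tag{Q}$$

for all ordinary $S\in V$ and $S'\in V'$ in the same copy.

**Lemma 2.** *Consider a collection of full rooms of capacity $c$ that contains all insiders and possibly some outsiders. Let $x[r]$ be their bundles, let $u_i$ be the utilities of their occupants, and let $L\in[1,3]$. If (G3) holds, then the following conditions cannot all hold.*

**(C1)** *$u_i\ge L$ for every occupant, and $v_{\rm out}(x[r])\le L$ for every room.*

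**(C2)** *No insider envies a room of the collection.*

**(C3)** *No regrouping of the occupants, with bundles of smaller total cost, gives every occupant at least $u_i$.*

*The same is true without (G3) if the bundles satisfy (Q) and (C3) is required only for alternatives that satisfy (Q).*

*Proof.* Assume (C1)–(C3). By (C1), outsiders have utility exactly $L$, and every insider has $u_i\le K+10$.

Define the *surplus* of a room with occupants $P$ and bundle $x$ as $\sum_{i\in P}u_i-q\cdot x$. Comparing total value with price, good by good, shows that the surplus is at most $\gamma x_0+\beta$, where

$$\beta=\begin{cases}\frac12\min\{x_S,1\}&\text{if $P$ is an ordinary vertex }S,\\ (\frac12+h)\min\{x_S,1\}&\text{if $P$ is another team for }S,\\ c\eta\,x_S&\text{if $P$ is a special vertex }S,\\ 0&\text{otherwise.}\end{cases} \tag{4}$$

By (C1), $x_0\le3$, and $x_S\le L/(1-c\eta)$ for special $S$. In particular, every surplus is at most $1$.

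*Step 1: fewer than $c$ insiders have utility above $K$.* Suppose that $c$ of them do. Their rooms, of which there are at most $c$, cost at least $U-c$, where $U$ is the total utility of the occupants. Put these $c$ insiders together, with $K$ units of the common good. Group the other occupants arbitrarily, with $10$ units of the common good per room. Make up all shortfalls with personal goods, which is possible because $u_i\le K+10$. The new cost is at most $U-\gamma K+10c^2<U-c$, contrary to (C3).

So the rooms containing an agent with utility above $K$ hold fewer than $c^2$ agents, and some copy of $\Gamma$ has no agent in them. Fix this copy. Let $\mathcal R$ be the set of rooms that contain its agents. Then $|\mathcal R|\le m$, and all occupants of $\mathcal R$ have $L\le u_i\le K$.

Any $c$ occupants of $\mathcal R$ can be given exactly their utilities by a *standard bundle*. This consists of the following goods, with shortfalls made up by personal goods.

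- An ordinary vertex $S$ of the copy gets one unit of its team good and $L-1$ units of the common good. The surplus is $\frac12+\gamma(L-1)$.
- A special vertex $S$ of the copy gets $\min_{i\in S}u_i/(1+\eta)$ units of its special good. The surplus is $c\eta\min_{i\in S}u_i/(1+\eta)$.
- Any other group gets $L$ units of the common good. The surplus is $\gamma L$.

To *regroup along $V$* means to make every vertex of $V$ a room, to group the remaining occupants of $\mathcal R$ arbitrarily, and to use standard bundles. Regrouping along $V'$ is defined in the same way.

Note that a team good of the copy is bought only by a team for its vertex. In any other room the weights on this good sum to at most $c-1+h<c-\frac12$. The agents with positive weight have $u_i\le K$, so personal goods could replace it at lower cost. In particular, both regroupings respect (Q) when (Q) is imposed.

*Step 2: all ordinary vertices of one side are rooms.* Regrouping along $V$ gives total surplus at least $t/2$. By (C3), the rooms of $\mathcal R$ have at least this total surplus. The terms $\gamma x_0$ and the special goods contribute less than $1/8$. Hence the team terms in (4) sum to more than

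$$\tfrac t2-\tfrac18>(t-1)\left(\tfrac12+h\right). \tag{5}$$

So at least $t$ rooms of $\mathcal R$ are teams. Under (G3), $t$ of them belong to one side.

Under (Q), let $a$ and $a'$ be the numbers of rooms of $\mathcal R$ that are teams for $V$ and for $V'$. Let $\alpha\in[0,1]$ be the largest amount of its own team good held by a room of the first kind, with $\alpha=0$ if there is none. Each room of the second kind holds at most $1-\alpha$ of its own team good. The team terms thus sum to at most $(\frac12+h)(\alpha a+(1-\alpha)a')$, and (5) gives $\max\{a,a'\}\ge t$.

In both cases (G1) and (G2) complete the step. By symmetry, assume that the ordinary vertices of $V$ are rooms. Then $D'$ is not a room. No other room of $\mathcal R$ is a team, since only the agents of $D$ remain in the copy.

*Step 3: $u_j\ge L+h$ for every $j\in D'$.* Let $x$ be the bundle of the room $S=S(j)$, and put $y=\min\{x_S,1\}$. This room could switch to its standard bundle. The switch respects (Q), because no team good of $V'$ is in use. By (C3) and (4),

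$$\gamma x_0+\tfrac y2\ge\tfrac12+\gamma(L-1).$$

Since $1/(2\gamma)\ge1+h$, this gives $x_0\ge L-1+(1+h)(1-y)$. By (C2),

$$u_j\ge v_j(x)\ge x_0+(1+h)y\ge L+h.$$

*Step 4: the other side is cheaper.* By Step 2 and (4), the total surplus of $\mathcal R$ is at most

$$\frac t2+3\gamma m+\frac{c\eta L}{1-c\eta}.$$

By Step 3, regrouping along $V'$ gives total surplus at least

$$\frac t2+\frac{c\eta(L+h)}{1+\eta}.$$

The second number is larger, by (3) and the choice of $\gamma$. This contradicts (C3). ∎

*Proof of Theorem 2.* Choose $\Gamma$ satisfying (G3). Add enough outsiders to fill $k$ rooms, and put $B=2(c-\gamma)k$. By Lemma 1, it suffices to show that for large $k$ this market has no envy-free and weakly efficient allocation.

Suppose that it has one. Any saving could be spent on the common good to benefit everyone. So the budget is exhausted and (C3) holds. By envy-freeness, all outsiders have the same utility $L$ and value every bundle at most $L$. A room with only outsiders buys exactly $L$ units of the common good, this being the unique cheapest way to serve them. Hence every agent has utility at least $L$.

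At most $mc^2$ rooms contain insiders. Such a room has $v_{\rm out}\le L$, and by (C3) it buys at most $K$ of each personal good and at most $1$ of each team good. Its cost is therefore at most $A(L+1)$, for a constant $A$ independent of $k$. Thus

$$(k-mc^2)(c-\gamma)L\le 2(c-\gamma)k\le k(c-\gamma)L+mc^2A(L+1).$$

For large $k$ this forces $L\in[1,3]$, contrary to Lemma 2. ∎

### 3.2. A fixed endowment

In an *exchange economy* there are no given prices. Instead there is an endowment $\omega\in\mathbb R^\ell_{++}$, and an allocation must satisfy $\sum_r x[r]\le\omega$. This is the setting of Varian's theorem, which does not survive even the introduction of double rooms.

**Theorem 3.** *For every $c\ge2$ there is an exchange economy, satisfying (A1)–(A3) and with all capacities equal to $c$, in which no envy-free allocation is weakly efficient.*

*Proof.* Start from the market of Section 3.1, without requiring (G3). For $c=2$, let $\Gamma$ be a long even cycle. We imitate its prices by trade with outsiders, and we impose (Q) by scarce goods.

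Let $p$ be a large integer. Besides the insiders, there are $cp$ outsiders of each of $p$ types. Let $k$ be the resulting number of rooms. The endowment consists of:

- $2k$ units of the common good;
- $2mc^2(K+10)$ units of a *component* $(g,\tau)$, for every good $g\neq0$ of the market and every type $\tau$;
- one unit of a *permit* $(S,S')$, for every pair of vertices appearing in (Q).

A bundle $z$ determines a market bundle $x(z)$. Its coordinate $0$ is $z_0$. Its coordinate $g\ne0$ is the smallest of the amounts that $z$ contains of the components of $g$ and, if $g$ is a team good, of the permits involving $g$. In every allocation the bundles $x(z)$ satisfy (Q).

Insider $i$ has utility $v_i(x(z))$. An outsider of type $\tau$ has utility

$$v_{\rm out}(x(z))+\frac1{q_0\,p}\sum_{g\ne0}q_g\,z_{g,\tau}, \tag{6}$$

where $q$ is the price vector of the market. These utilities are concave and satisfy (A1) and (A2). The second term of (6) is $O(1/p)$ on feasible bundles. By Lemma 1, it suffices to derive a contradiction from the assumption that an envy-free and weakly efficient allocation exists for every large $p$.

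Let $L_p$ be the largest value of $v_{\rm out}(x(z))$ over the rooms of such an allocation. All of the common good is allocated, so some room has at least two units of it. Hence $L_p\ge2$, and every agent has utility at least $2$.

Every outsider has utility between $L_p$ and $L_p+O(1/p)$. So every room containing an outsider has $v_{\rm out}\ge L_p-O(1/p)$. The sum of $v_{\rm out}$ over all rooms is $2k+O(1)$, and all but boundedly many rooms contain outsiders. It follows that $L_p\to2$.

Let $\mathcal R^*$ be the set of rooms that contain insiders. Pass to a subsequence on which the grouping of the insiders is constant and the market bundles of $\mathcal R^*$ converge. The limit satisfies (Q), (C2), and (C1) with $L=2$. By Lemma 2, its occupants can be regrouped and given cheaper market bundles that satisfy (Q) and provide at least the limit utilities. These utilities are at most $K+10$. So we may truncate the new bundles to contain at most $2(K+10)$ of each good $g\ne0$.

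We turn this into an improvement for large $p$. For bookkeeping, value the common good at $q_0$, each component of $g$ at $q_g/p$, and permits at zero. The value of a bundle $z$ is at least $q\cdot x(z)$. When $1/p\le c\eta$, it is also at least $q_0$ times the utility (6) of any outsider, since the components of the other $p-1$ types cover the special goods in $v_{\rm out}$. We build the new allocation in three stages.

First, regroup the occupants of $\mathcal R^*$ as above. Assemble their bundles from components and permits, of which there are enough. Add to each bundle a fixed small amount of the common good. For large $p$, these agents are at least as well off as before, and their bundles have strictly smaller total value.

Second, sort the remaining outsiders by utility, keeping each type together. This is possible because, by envy-freeness, outsiders of the same type have the same utility. Fill the remaining rooms in this order, and give each room an amount of the common good equal to the highest old utility among its occupants. Grouping in sorted order minimizes the sum of these maxima. So the total value of these rooms' bundles does not rise.

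Third, each type $\tau$ now has a room to itself, since at least $2c$ of its agents are outside $\mathcal R^*$. Give this room all unused components $(g,\tau)$, and take from it the same value in the common good. The amount taken is $O(1/p)$, so it is available. By (6), no utility falls.

All components are now allocated, and the total value is below that of the endowment. So some of the common good is left over. Dividing it among the rooms makes everyone better off, a contradiction. ∎

## 4. Final comments

### 4.1. On assumption (A3)

Strict convexity rules out linear utilities. However, Theorem 1 and Lemma 1 cover all concave utilities satisfying (A1) and (A2). With fixed prices and capacities at most two, such utilities admit an allocation that is envy-free and weakly efficient. The equal-share guarantee also passes to the limit. We do not know whether weak efficiency can be replaced by efficiency here.

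### 4.2. The number of rooms

Our counterexamples use many rooms. With fixed prices and only two rooms, (A1)–(A3) guarantee an envy-free and weakly efficient allocation for any capacities $c[1]\ge c[2]$.

To see this, let $x(b)$ be the favorite of agent $1$ at cost $b$. Let $y$ be a cheapest bundle that at least $c[2]$ agents weakly prefer to $x(b)$, and let $\varphi(b)$ be its cost. The function $\varphi$ is continuous, so we can choose $b$ with $b+\varphi(b)=B$. Fewer than $c[2]$ agents strictly prefer $y$, since otherwise $y$ could be scaled down. Hence the bundles $x(b)$ and $y$ admit an envy-free assignment. To make everyone better off, the room of agent $1$ would have to cost more than $b$, and the other room at least $\varphi(b)$. This exceeds the budget.

We do not know the smallest number of rooms for which the two properties conflict.

### 4.3. Additive valuations

The utilities in Theorems 2 and 3 are not linear. Weller [19] proved that a cake can be divided efficiently and without envy among individuals with additive valuations. Our results do not decide whether his theorem extends to groups of prescribed sizes.

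### 4.4. Constructing a solution

Once the targets of Claim 3 are known, the allocation is obtained from the pair costs by a minimum-cost matching computation. The targets themselves come from a fixed point theorem, and the complexity of finding them is open.

## Appendix A. A graph satisfying (G3)

We use two facts about a uniformly random $c$-regular graph, for fixed $c\ge3$, as the number of vertices grows.

- For every fixed $g$, the probability that it has no cycle of length at most $g$ tends to a positive limit [5].
- For every $\lambda>2\sqrt{c-1}$, the probability that all its adjacency eigenvalues except the largest have absolute value at most $\lambda$ tends to one [9].

Fix such a $\lambda<c$, put $\delta=(c-\lambda)/2$, and fix $g>5c/\delta+4$. Let $\Gamma$ be the bipartite double cover of a large graph with both properties. It has no cycle of length at most $g$, and its second largest eigenvalue is at most $\lambda$. By the isoperimetric inequality of [2], every set $W$ of at most half of its vertices has at least $\delta|W|$ outgoing edges. Since $\Gamma$ is large and has bounded degree, we can place the marked vertices at distance more than $g$ from one another.

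**Proposition 1.** *This graph satisfies (G3).*

*Proof.* Take $t$ disjoint teams, belonging to the vertices of $X\subseteq V$ and $Y\subseteq V'$. Then $|X|+|Y|=t$.

An edge between $X$ and $Y$ is omitted from the team of one of its endpoints. Only the $2c$ vertices $S(j)$ can omit an edge, and each omits at most one. So the number $e$ of edges between $X$ and $Y$ is at most $2c$. The number of edges between $V\setminus X$ and $V'\setminus Y$ is

$$c(t+1)-ct+e\le3c.$$

Thus at most $5c$ edges leave the set $W=(V\setminus X)\cup Y$. Interchanging the two sides replaces $W$ by its complement, so we may assume that $W$ contains at most half of the vertices. Then $|W|\le5c/\delta$, and $W$ induces a forest.

Consider a component of this forest, with $a$ vertices in $V\setminus X$ and $b$ vertices in $Y$. Let $o$ be the number of edges from it to $X$. Counting its edges gives $a+b-1=cb-o$, that is,

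$$a-b=1+(c-2)b-o. \tag{7}$$

At most one marked vertex lies within distance one of the component. Hence $o\le1$, and $o=0$ if the component contains $D$. Also $o=0$ if $b=0$. Since $c\ge3$, equation (7) gives $a-b\ge1$ for every component.

But the differences $a-b$ sum to $|V\setminus X|-|Y|=1$. So there is only one component. It contains $D$, so $o=0$, and (7) gives $b=0$. Thus $Y$ is empty. ∎
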